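# Estimation of tail parameters with missing extremes scattered among the largest observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Pareto-type sample from which $m$ of the $m+r$ largest values have been removed. The numbers $m$ and $r$ and the positions of the missing values are unknown and may depend on the data. Beirlant, Bladt, Maribe and Verster (2023) derived limit laws for estimators of the extreme value index and of $m$ when $r=0$, and left the asymptotics for $r>0$ open. We propose a data-driven trimming rule for their estimators based on $k$ top spacings. We assume a second-order condition, an asymptotically deterministic $m+r$, and limits for $m/k$ in $[0,\infty)$ and for $r/k$ in $[0,1)$. Under a visibility condition on the positions, which always holds when $r=0$, the estimators have the same limit law as if $r$ were known. Without this condition, $m$ is estimated with error $O_p(\sqrt{r\log\log k}+\sqrt{m+1})$. For uniformly scattered missing values and $r/\log\log k\to\infty$, the condition holds once $m\ge(1+\eta)\sqrt{2r\log\log k}$. This threshold is sharp for most $r$ on the logarithmic scale, among estimators of $m$ that are bounded in probability on complete samples. Above it, for strict Pareto data and an unknown deletion mechanism, the limiting covariance is optimal among estimators based on the $k$ spacings.

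**Keywords and phrases:** Extreme value index, missing observations, adaptive trimming, detection threshold.

## 1. Introduction

Inference on rare events rests on the largest values of a sample, and in several applications these are the values most likely to be lost. In diamond mining, for instance, large stones can escape the recovery process, and their number determines whether re-mining is worthwhile [14]. A large stone may well be lost while a still larger one is recovered.

Let $X_1,\dots,X_N$ be independent positive random variables with a Pareto-type distribution function $F$. This means that $\bar F=1-F$ satisfies

$$\lim_{t\to\infty}\frac{\bar F(tx)}{\bar F(t)}=x^{-1/\gamma},\qquad x>0, \tag{1.1}$$

where $\gamma>0$ is the extreme value index. Suppose that $m$ of the $m+r$ largest values are missing, so that $n=N-m$ values are observed. We wish to estimate $\gamma$ and $m$ without knowing $r$ or the positions of the missing values.

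The existing limit theory concerns $r=0$, where exactly the $m$ largest values are missing. Zou, Davis and Samorodnitsky [18] and Xu, Davis and Samorodnitsky [17] base their estimators on a functional version of the Hill estimator [9]. Beirlant, Bladt, Maribe and Verster [2] use a likelihood for the top $k$ log-spacings. They obtain a Gamma approximation for the estimator of $m$ when $m/k\to0$, and joint asymptotic normality when $m/k$ has a positive limit. Their equation for $\gamma$ also arises for truncated Pareto tails [1, 3].

For $r>0$, Section 2.3 of [2] proposes to trim further observations until a plot of the estimates stabilizes. An adaptive rule and its asymptotics are left there as open problems. The adaptive trimming of Bhattacharya, Kallitsis and Stoev [4] addresses a different situation, in which the top values are corrupted but the ranks of the others are known.

In this paper we supply the rule and the asymptotics. Under an explicit condition on the positions of the missing values, Theorem 1 extends the main limit theorem of [2] to unknown $r$, with no asymptotic cost relative to known $r$. Theorem 3 bounds the error when the condition is dropped. Theorems 4 and 5 give matching lower bounds.

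The rule maximizes a count discrepancy minus a square-root boundary. Maxima of this kind were used by Meinshausen and Rice [11] to bound the proportion of false null hypotheses, and Kostic and Fryzlewicz [10] use the location of a maximum for the same problem. Iterated logarithm detection thresholds are known for a change in a Poisson intensity [7] and, with a sharp constant, for a change in a Gaussian mean [15]. Our proof of Theorem 4 uses the familiar device of mixing over scales, as in [12].

Section 2 introduces the estimators and states their asymptotic properties. Section 3 contains the lower bounds, and Section 4 concludes. All proofs are in Appendix A.

## 2. Estimation of γ and the number of scattered missing extremes

### 2.1. The model and the trimmed estimators

Write $X_{(1)}\ge\dots\ge X_{(N)}$ for the complete ordered sample. The ranks of the missing values form a set $\mathcal D\subset\{1,\dots,\ell\}$. Both $\mathcal D$ and $\ell\ge0$ may be random and may depend on the sample. Put $m=|\mathcal D|$ and $r=\ell-m$.

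The observed values are $Z_0\ge Z_1\ge\dots\ge Z_{n-1}$. If $d_j$ is the number of missing values ranked above $Z_j$, then

$$Z_j=X_{(\rho_j)},\qquad \rho_j=j+1+d_j,\qquad d_j=m\ \text{ for } j\ge r .$$

The log-spacings are $V_j=\log(Z_{j-1}/Z_j)$. For $0\le i<k$ let

$$T_i=\log\frac{Z_i}{Z_k},\qquad H_i=\frac1{k-i}\sum_{j=i}^{k-1}\log\frac{Z_j}{Z_k},\qquad \psi(g,T)=g-\frac{T}{e^{T/g}-1}.$$

The likelihood equations (2.7) of [2], with the top $i$ observations trimmed, can be written as

$$\psi(\hat\gamma_{i,k},T_i)=H_i,\qquad \hat m_{i,k}=\frac{k-i}{e^{T_i/\hat\gamma_{i,k}}-1}-i. \tag{2.1}$$

Since $\psi(\cdot,T)$ increases from $0$ to $T/2$, there is a unique solution when $0<H_i<T_i/2$. Otherwise we set $(\hat\gamma_{i,k},\hat m_{i,k})=(1,0)$.

### 2.2. Selection of the trimming level

Take as a pilot estimator $(\bar\gamma,\bar m)=(\hat\gamma_{k,2k},\hat m_{k,2k})$, which uses only $Z_k,\dots,Z_{2k}$. Extrapolating the fitted tail upwards gives a predicted rank for each $Z_j$. We compare it with the number $j$ of observed values above $Z_j$:

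$$M_j=(\bar m+k)\left(\frac{Z_k}{Z_j}\right)^{1/\bar\gamma}-j .$$

Up to noise, $M_j$ follows $d_j$, which is nondecreasing and is constant from $j=r$ onwards.

Let $a_k=\sqrt{2\log\log k}$, and choose $c_k$ such that

$$c_k-a_k\to\infty,\qquad c_k/a_k\to1, \tag{2.2}$$

for example $c_k=a_k+\sqrt{a_k}$. Taking the smallest maximizer in case of ties, we define

$$\hat k_0=\operatorname*{arg\,max}_{0\le j<k}\big\{M_j-c_k\sqrt j\big\},\qquad (\tilde\gamma,\tilde m)=(\hat\gamma_{\hat k_0,k},\hat m_{\hat k_0,k}). \tag{2.3}$$

### 2.3. Asymptotic results

Let $U(t)=F^{\leftarrow}(1-1/t)$ and $h_\beta(x)=\int_1^x v^{-\beta-1}dv$. We assume the second-order condition

$$\log U(tx)-\log U(t)-\gamma\log x=b(t)\{h_\beta(x)+o(1)\},\qquad t\to\infty,\ x>0. \tag{2.4}$$

Here $\beta\ge0$, and $b$ has constant sign and tends to zero, with $|b|$ regularly varying of index $-\beta$. The strict Pareto distribution is included with $b\equiv0$. We also assume the following as $N\to\infty$.

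**(A)** The sequence $k=k_N$ satisfies $k\to\infty$, $k/N\to0$ and $\sqrt k\,b(N/k)\to\nu\in\mathbb R$. For some deterministic integers $\ell_N\ge0$,

$$\frac mk\to_p\mu\in[0,\infty),\qquad \frac rk\to_p\theta\in[0,1),\qquad \frac{\ell+1}{\ell_N+1}\to_p1 .$$

The visibility condition asks that the missing values below $Z_j$ outweigh the penalty for trimming from $j$ to $r$.

**(V)** For some $\varepsilon>0$,

$$\max_{0\le j\le r}\Big\{(1+\varepsilon)c_k\big(\sqrt r-\sqrt j\big)-(m-d_j)\Big\}=o_p\big(\sqrt{\ell+1}\big).$$

Put $\delta=(\mu+\theta)/(1-\theta)$, which is the limit of $\ell/(k-r)$. For $\delta>0$ let

$$q=\delta(1+\delta),\qquad L=\log(1+\delta^{-1}),\qquad \Delta=1-qL^2,\qquad \zeta_a=\int_\delta^{1+\delta}t^{a-1}dt,$$

and

$$A_\delta=\frac1\Delta\begin{pmatrix}\zeta_{1+\beta}-qL\zeta_\beta\\ \gamma^{-1}\sqrt\delta(1+\delta)(L\zeta_{1+\beta}-\zeta_\beta)\end{pmatrix},\qquad 
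\Sigma_\delta=\frac1\Delta\begin{pmatrix}\gamma^2&\gamma\sqrt\delta(1+\delta)L\\ \gamma\sqrt\delta(1+\delta)L&1+\delta\end{pmatrix}.$$

Their limits as $\delta\to0$ define $A_0=((1+\beta)^{-1},0)^\top$ and $\Sigma_0=\operatorname{diag}(\gamma^2,1)$.

**Theorem 1.** *Assume (2.4), (A) and (V).*

*(i) If $\ell_N\to\infty$, then $\hat k_0=r+o_p(\ell)$ and*

$$\left(\sqrt{k-r}\,(\tilde\gamma-\gamma),\ \frac{\tilde m-m}{\sqrt{m+r}}\right)\to_d\mathcal N_2\big(\nu(1-\theta)^{\beta+1/2}A_\delta,\ \Sigma_\delta\big). \tag{2.5}$$

*The left side changes by $o_p(1)$ if $(\tilde\gamma,\tilde m)$ is replaced by $(\hat\gamma_{r,k},\hat m_{r,k})$. For the latter estimator, (2.5) holds without (V).*

*(ii) If $\ell_N=m_0$ is constant, then $\mathbb P(\hat k_0=r=0)\to1$. Moreover, $(\sqrt k(\tilde\gamma-\gamma),\tilde m)$ converges in distribution to a pair of independent $\mathcal N(\nu/(1+\beta),\gamma^2)$ and $\mathrm{Gamma}(m_0+1,1)$ variables.*

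For $r=0$ and $\delta>0$, part (i) gives Theorem 2 of [2], with $\hat m_{0,k}/k$ centred at $m/k$. Thus the selection step costs nothing in the setting of that paper. The case $\delta=0$ gives the joint limit in the regime of Theorem 1 of [2], for the unpenalized estimator. For fixed $m$ the Gamma shape is $m+1$, rather than the $m$ used there, because the largest observed value has rank $m+1$.

Part (i) also yields confidence intervals when $\nu=0$. Indeed, $(\tilde m+\hat k_0)/\ell\to_p1$ and $(\tilde m+\hat k_0)/(k-\hat k_0)\to_p\delta$, so the scales and the covariance in (2.5) can be estimated.

The next result shows which patterns are covered.

**Proposition 2.** *Under (A), each of the following implies (V).*

*(a) $r\log\log k=o_p(m+1)$, with arbitrary positions. This includes $r=0$.*

*(b) With probability tending to one, at least $2c_k\sqrt\ell$ of the ranks in $(\ell-\ell/c_k^3,\ell]$ are missing. The other positions are arbitrary.*

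*(c) Given $(m,r)$, the set $\mathcal D$ is a uniformly distributed $m$-subset of $\{1,\dots,\ell\}$. Moreover $r/\log\log k\to_p\infty$ and, for some $\eta>0$,*

$$\mathbb P\big(m\ge(1+\eta)\sqrt{2r\log\log k}\big)\to1 .$$

The uniform pattern in (c) is the one used for Figure 2 of [2]. It also arises when the values above a threshold are lost independently with a common probability. The condition allows $m/r\to0$, so only a vanishing fraction of the top values need be missing.

Without (V) we still have the following bounds.

**Theorem 3.** *Assume (2.4) and (A), with arbitrary positions of the missing values. Then $\tilde\gamma\to_p\gamma$ and*

$$\tilde m-m=O_p\big(\sqrt{r\log\log k}+\sqrt{m+1}\big).$$

*If $\delta=0$, then*

$$|\tilde m-m|\le(1+o_p(1))\sqrt{2r\log\log k}+O_p\big(\sqrt{m+r+1}\big). \tag{2.6}$$

*If $\ell_N=O(k/\log^3k)$, then also $\sqrt k(\tilde\gamma-\gamma)\to_d\mathcal N(\nu/(1+\beta),\gamma^2)$.*

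Trimming cannot be dispensed with. If $m\to_p\infty$ and $\ell_N=o(k/\log^2k)$, expansion (A.8) below with $i=0$ gives $\hat m_{0,k}=d_0+o_p(m)$. The untrimmed estimator then counts only the missing values above the observed maximum.

## 3. Optimality

### 3.1. The threshold for uniformly scattered missing values

Let $F$ be continuous. It may even be known. Let $P_0$ be the law of a complete ordered sample of size $n$. Let $P_{m,r}$ be the law of the ordered observed sample when $N=n+m$ and a uniformly chosen $m$-subset of the top $m+r$ values is removed, independently of the sample.

**Theorem 4.** *Let $k\to\infty$ with $k<n$, and fix $\eta\in(0,1)$. For $v\in(0,1)$ put $r_v=\lfloor k^v\rfloor$ and $m_v=\lfloor(1-\eta)\sqrt{2r_v\log\log k}\rfloor$. Then*

$$\Big\|\int_0^1P_{m_v,r_v}\,dv-P_0\Big\|_{\rm TV}\to0 .$$

*Consequently, let $\check m$ be any estimator that is $O_p(1)$ under $P_0$. For every $\varepsilon>0$, the Lebesgue measure of*

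$$\big\{v\in(0,1):\ P_{m_v,r_v}(|\check m|\le\varepsilon m_v)\ge1-\varepsilon\big\}$$

*tends to one.*

Such an estimator therefore overlooks almost all of the missing values. Hence, among estimators that are $O_p(1)$ on complete samples, neither the threshold in Proposition 2(c) nor the leading constant in (2.6) can be improved. By Theorem 1(ii), $\tilde m$ belongs to this class. The threshold is the price of not knowing $r$, since $\hat m_{r,k}$ satisfies (2.5) on both sides of it.

### 3.2. The limiting covariance

One might hope to reduce $\Sigma_\delta$ by using the trimmed observations. This is impossible when the deletion mechanism is unknown.

**Theorem 5.** *Let $F$ be strict Pareto, and let $m$ and $r$ be deterministic. Assume (A), $r/\log\log k\to\infty$ and $\liminf m/\sqrt{2r\log\log k}>1$. For $\tau\in\mathbb R^2$ put*

$$\gamma_\tau=\gamma+\tau_1/\sqrt{k-r},\qquad m_\tau=m+\lfloor\tau_2\sqrt\ell\rfloor .$$

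*There are mechanisms, removing $m_\tau$ of the top $m_\tau+r$ values of a Pareto sample with index $\gamma_\tau$ and satisfying (V), with the following property. For all estimators $(\check\gamma,\check m)$ based on $V_1,\dots,V_k$ and $r$, and every bounded continuous loss $\mathcal L\ge0$ with convex symmetric sublevel sets,*

$$\sup_{I}\liminf_{N\to\infty}\max_{\tau\in I}\mathbb E_\tau\,\mathcal L\Big(\sqrt{k-r}(\check\gamma-\gamma_\tau),\frac{\check m-m_\tau}{\sqrt\ell}\Big)\ge\int\mathcal L\,d\mathcal N_2(0,\Sigma_\delta),$$

*where $I$ ranges over the finite subsets of $\mathbb R^2$. The estimator $(\tilde\gamma,\tilde m)$ attains this value.*

The estimator $(\tilde\gamma,\tilde m)$ uses $Z_{k+1},\dots,Z_{2k}$ only to select $\hat k_0$. By Theorem 1 it is asymptotically equivalent to a member of the class considered in Theorem 5.

## 4. Conclusion

The limit theory for tail estimation with missing extremes does not require the missing values to lie above the observed maximum. Under the visibility condition, the rule (2.3) recovers the limit law available when $r$ is known. For uniformly scattered missing values it does so down to the threshold $\sqrt{2r\log\log k}$, which is sharp in the sense of Theorem 4.

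The results are asymptotic and take $k$ as given. The joint selection of $k$ and the trimming level, and the finite-sample calibration of $c_k$, are not addressed here.

## Appendix A: Proof of Theorems

### A.1. Preliminaries

We use the representation $X_{(p)}=U(\Gamma_{N+1}/\Gamma_p)$, where $\Gamma_p$ is a sum of $p$ independent standard exponential variables. Put $S_p=\Gamma_p-p$. The bounds on $S_p$ below are maximal inequalities, so they apply at random indices whatever the dependence of $(\mathcal D,\ell)$ on the sample. Events of vanishing probability are discarded without mention.

The Hájek–Rényi inequality [8] states that, for positive nondecreasing weights $w_p$,

$$\mathbb P\Big(\max_{a\le p\le b}|S_p|/w_p>y\Big)\le y^{-2}\Big(a\,w_a^{-2}+\sum_{p=a+1}^bw_p^{-2}\Big).$$

For fixed $C$ it gives

$$\sup_p\frac{|S_p|}{p^{3/4}}=O_p(1),\quad \max_{p\le Ck}\frac{|S_p|}{p^{1/4}}=O_p(k^{1/4}),\quad \max_{a\le p\le b}\frac{|S_p|}{\sqrt p}=O_p\Big(\sqrt{1+\log\tfrac ba}\Big). \tag{A.1}$$

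With constant weights and (A), it also gives

$$\max_{p\le C(\ell+1)}|S_p|=O_p(\sqrt{\ell+1}),\qquad S_s-S_{\ell_N+1}=o_p(\sqrt{\ell+1})\ \text{ whenever } \frac{s}{\ell+1}\to_p1. \tag{A.2}$$

The Darling–Erdős theorem [5], which applies to centred i.i.d. variables with unit variance and finite third absolute moment, implies

$$\max_{p\le Ck}S_p/\sqrt p=a_k+o_p(1). \tag{A.3}$$

By the strong law, $\Gamma_p/p$ is almost surely bounded away from $0$ and $\infty$. Hence $|\log(\Gamma_p/p)|\le O_p(1)|S_p|/p$ uniformly in $p$.

Let $\kappa=\rho_k=k+m+1$, so that $\kappa/k\to_p1+\mu$. For $1\le p\le\kappa$ define $D_p$, $R_p$ and $R_p'$ by

$$D_p=\log\frac{X_{(p)}}{X_{(\kappa)}}=\gamma\log\frac\kappa p+R_p=\gamma\log\frac{\kappa}{\Gamma_p}+R'_p .$$

All order terms involving $p$ are uniform over this range.

By Theorem B.2.18 in [6], the remainder in (2.4) is $o(|b(t)|)x^{1/4}$ uniformly in $x\ge1$. We apply this with $t=\Gamma_{N+1}/\Gamma_\kappa$ and $x=\Gamma_\kappa/\Gamma_p$. Regular variation gives $\sqrt\kappa\,b(t)\to_p\nu_1:=\nu(1+\mu)^{\beta+1/2}$. Since $y\mapsto h_\beta(e^y)$ is 1-Lipschitz on $[0,\infty)$, (A.1) shows that $h_\beta(\Gamma_\kappa/\Gamma_p)-h_\beta(\kappa/p)=O_p(p^{-1/4})$. Therefore

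$$R'_p=\gamma\log\frac{\Gamma_\kappa}\kappa+\kappa^{-1/2}\Big\{\nu_1h_\beta(\kappa/p)+o_p(1)(\kappa/p)^{1/4}\Big\}. \tag{A.4}$$

As $R_p=R_p'-\gamma\log(\Gamma_p/p)$, we obtain from (A.1) that

$$R'_p=O_p(k^{-1/2})(\kappa/p)^{1/4},\qquad R_p=O_p(k^{-1/2})(\kappa/p)^{3/4},\qquad R_p=O_p(p^{-1/4}). \tag{A.5}$$

Put $G_N(v)=\sqrt\kappa\,R_{\lceil\kappa v\rceil}$. By (A.4), Donsker's theorem and $\kappa/k\to_p1+\mu$, the process $G_N$ converges weakly, locally uniformly on $(0,1]$, to

$$\gamma\{W(1)-W(v)/v\}+\nu_1h_\beta(1/v),$$

where $W$ is a standard Brownian motion. The covariance of this limit is $\gamma^2\{1/\max(v,v')-1\}$. It therefore has the law of

$$G(v)=\int_v^1\frac{dY(t)}t,\qquad dY(t)=\gamma\,dW(t)+\nu_1t^\beta dt .$$

By (A.5), $|G_N(v)|\le O_p(1)v^{-3/4}$, so integrals of $G_N$ converge down to $v=0$. If $\delta=0$, deleting the first $\ell_N+1=o(k)$ summands does not affect the Brownian limit. In that case $G_N$ is asymptotically independent of $S_{\ell_N+1}/\sqrt{\ell_N+1}$.

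### A.2. The estimator at a random trimming level

Direct differentiation gives $\partial_g\psi(g,T)=\psi_1(T/g)$ and $\partial_T\psi(g,T)=\psi_2(T/g)$, where

$$\psi_1(y)=1-\frac{y^2e^y}{(e^y-1)^2},\qquad \psi_2(y)=\frac{ye^y}{(e^y-1)^2}-\frac1{e^y-1}.$$

The function $\psi_1$ increases from $0$ to $1$. For $y$ bounded away from zero, $\psi_2(y)=O(ye^{-y})$.

Let $i\in\{0,\dots,k-1\}$ be a random index, and write

$$s=\rho_i,\qquad \omega=m-d_i,\qquad u=s/\kappa,\qquad x=\log(1/u),\qquad \bar R=\frac1{\kappa-s}\sum_{p=s}^{\kappa-1}R_p .$$

Thus $\omega$ is the number of missing values below $Z_i$.

**Lemma 6.** *Assume (2.4) and (A). Suppose that $s\le(1+o_p(1))(\ell+1)$ and $\omega=o_p(k/\log^2k)$. Then (2.1) has a solution with probability tending to one, and $\hat\gamma_{i,k}\to_p\gamma$. For some $x'$ between $x$ and $x+R_s/\gamma$,*

$$\hat\gamma_{i,k}-\gamma=\frac{1+o_p(1)}{\psi_1(x)}\Big\{\bar R-\psi_2(x')R_s+O_p\Big(\frac{(\omega+1)x}k\Big)\Big\}, \tag{A.6}$$

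*where $\bar R=O_p(k^{-1/2})$ and $\psi_2(x')R_s=O_p(k^{-1/2}u^{1/4}x)$. With $z=\kappa\exp(-T_i/\hat\gamma_{i,k})$,*

$$\hat m_{i,k}-m=1+\frac{z-s-\omega}{1-z/\kappa}, \tag{A.7}$$

*and*

$$\hat m_{i,k}-m=1+\frac{S_s-\omega+O_p\big(s^{1/2}u^{1/4}+(\omega+1)ux^2\big)}{1-u+o_p(1)}. \tag{A.8}$$

*Proof.* We have $(\ell+1)/\kappa\to_pu_0:=\delta/(1+\delta)<1$. Hence $1-u$ and $x$ are bounded away from zero.

By definition $T_i=D_s=\gamma x+R_s$. By (A.5), $R_s=O_p(1)$. Treating $s\le\sqrt\kappa$ and $s>\sqrt\kappa$ separately also shows that $R_s/x\to_p0$.

The ranks $s,\dots,\kappa-1$ comprise $k-i$ observed and $\omega$ missing values, and $0\le D_p\le T_i$ for all of them. So $H_i$ differs from the average of $D_s,\dots,D_{\kappa-1}$ by at most $\omega T_i/(\kappa-s)$. The average of $\gamma\log(\kappa/p)$ over these ranks differs by at most $\gamma x/(\kappa-s)$ from

$$\frac\gamma{1-u}\int_u^1\log\frac1v\,dv=\psi(\gamma,\gamma x).$$

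Consequently $H_i=\psi(\gamma,\gamma x)+\bar R+O_p((\omega+1)x/k)$. The mean value theorem in the second argument of $\psi$ gives

$$H_i-\psi(\gamma,T_i)=\bar R-\psi_2(x')R_s+O_p((\omega+1)x/k).$$

The stated orders of the first two terms follow from (A.5) and $\psi_2(x')=O_p(xu)$. In particular, the right side is $o_p(1)$.

The derivative $\psi_1(T_i/g)$ is bounded away from zero for $g\in[\gamma/2,2\gamma]$. Hence the solution exists and is consistent. The mean value theorem in the first argument now gives (A.6).

Next, (2.1) reads $\hat m_{i,k}+i=(k-i)z/(\kappa-z)$. Substituting $k-i=\kappa-s-\omega$ and $i=s-1-m+\omega$ gives (A.7).

Finally, $z=\Gamma_se^{w}$, where by (A.5) and (A.6)

$$w=T_i\Big(\frac1\gamma-\frac1{\hat\gamma_{i,k}}\Big)-\frac{R'_s}\gamma=O_p\Big(k^{-1/2}u^{-1/4}+\frac{(\omega+1)x^2}k\Big)=o_p(1).$$

Thus $z-s=S_s+O_p(s^{1/2}u^{1/4}+(\omega+1)ux^2)$ and $z/\kappa=u+o_p(1)$. This proves (A.8). □

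**Lemma 7.** *Assume (2.4) and (A). Suppose that $s/(\ell+1)\to_p1$ and $\omega=o_p(\sqrt{\ell+1})$. If $\ell_N\to\infty$, then (2.5) holds for $(\hat\gamma_{i,k},\hat m_{i,k})$, and the normalized vectors for any two such indices differ by $o_p(1)$. If $\ell_N=m_0$ and $r=0$, the limit in Theorem 1(ii) holds for $(\hat\gamma_{i,k},\hat m_{i,k})$.*

*Proof.* Lemma 6 applies. Since $\sqrt u\,x$ is bounded, $(\omega+1)x/k=o_p(k^{-1/2})$.

First let $\delta=0$, so that $u\to_p0$ and $\nu_1=\nu$. Then (A.6), (A.8) and (A.2) give

$$\sqrt k(\hat\gamma_{i,k}-\gamma)=\int_0^1G_N(v)\,dv+o_p(1),\qquad \hat m_{i,k}-m=1+S_{\ell_N+1}+o_p(\sqrt{\ell_N+1}). \tag{A.9}$$

The integral converges to $\int_0^1dY\sim\mathcal N(\nu/(1+\beta),\gamma^2)$ and is asymptotically independent of the normalized $S_{\ell_N+1}$. If $\ell_N\to\infty$, the central limit theorem gives (2.5). If $\ell_N=m_0$ and $r=0$, then $\hat m_{i,k}=\Gamma_{m_0+1}+o_p(1)$.

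Now let $\delta>0$. Then $u\to_pu_0$, and both $x$ and $x'$ tend to $L$. Also $\psi_1(L)=\Delta$ and $\psi_2(L)=qL-\delta$. By (A.6),

$$\sqrt\kappa(\hat\gamma_{i,k}-\gamma)=\xi_N+o_p(1),\qquad \xi_N=\frac1\Delta\Big\{(1+\delta)\int_{u_0}^1G_N(v)\,dv-(qL-\delta)G_N(u_0)\Big\}.$$

Since $z=s\exp\{T_i(1/\gamma-1/\hat\gamma_{i,k})-R_s/\gamma\}$, equation (A.7) gives

$$\frac{\hat m_{i,k}-m}{\sqrt\kappa}=\frac\delta\gamma\{L\xi_N-G_N(u_0)\}+o_p(1).$$

Put

$$J_1=(1+\delta)^{1/2}\int_{u_0}^1dY(t),\qquad J_2=(1+\delta)^{-1/2}\int_{u_0}^1\frac{dY(t)}t .$$

These variables are jointly normal, with variances $\gamma^2$ and $\gamma^2/q$ and covariance $\gamma^2L$. Their means are $\nu(1-\theta)^{\beta+1/2}(\zeta_{1+\beta},\zeta_\beta)$.

We have $\int_{u_0}^1G(v)\,dv=\int_{u_0}^1(1-u_0/t)\,dY(t)$. Moreover $(k-r)/\kappa\to_p1/(1+\delta)$ and $\ell/\kappa\to_pu_0$. The normalized vector in (2.5) therefore converges to

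$$\frac1\Delta\Big(J_1-qLJ_2,\ \ \gamma^{-1}\sqrt\delta(1+\delta)(LJ_1-J_2)\Big),$$

which has the stated mean and covariance.

In both cases the leading terms of the expansions do not involve $i$. This proves the equivalence. □

### A.3. The selection rule

*Proof of Theorems 1 and 3.* Write $c=c_k$.

*Step 1: the path $M_j$.* Apply Lemma 6 with $(2k,k)$ in place of $(k,r)$ and with $i=k$, so that $\omega=0$. Condition (A) holds for this choice, with $\theta=1/2$. We obtain $\bar\gamma-\gamma=O_p(k^{-1/2})$ and $\bar m-m=O_p(k^{1/2})$.

Returning to the original notation, put $Q_p=(\bar m+k)e^{-D_p/\bar\gamma}-p$. Then

$$M_j=d_j+1+Q_{\rho_j}. \tag{A.10}$$

We have $Q_p=\Gamma_pe^{w_p}-p$, where by (A.5)

$$w_p=\log\frac{\bar m+k}\kappa-\frac{R'_p}\gamma+D_p\Big(\frac1\gamma-\frac1{\bar\gamma}\Big)=O_p(k^{-1/2})(\kappa/p)^{1/4}.$$

Together with (A.2), this gives

$$Q_p=S_p+O_p(1)\sqrt p\,(p/\kappa)^{1/4},\qquad \max_{p\le\ell+1}|Q_p|=O_p(\sqrt{\ell+1}). \tag{A.11}$$

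Furthermore, for any random $s\le\ell+1$ with $s/(\ell+1)\to_p1$,

$$Q_s-Q_{\ell+1}=o_p(\sqrt{\ell+1}). \tag{A.12}$$

For $\delta=0$ this follows from (A.11) and (A.2). For $\delta>0$, (A.4) gives $w_s-w_{\ell+1}=o_p(k^{-1/2})$. Hence

$$\Gamma_s(e^{w_s}-1)-\Gamma_{\ell+1}(e^{w_{\ell+1}}-1)=o_p(\sqrt k),$$

and (A.2) handles $S_s-S_{\ell+1}$.

*Step 2: the rule does not trim too much.* Fix $\eta\in(0,1)$. Consider $j=r+t<k$ with $t>\eta(\ell+1)$, and let $p=\rho_j=\ell+1+t$. Then $p\le(1+1/\eta)t$. By (A.10) and (A.11), uniformly in such $t$,

$$M_j-M_r=Q_p-Q_{\ell+1}\le S_p+O_p(1)\sqrt t .$$

Suppose first that $t\le c^2(\ell+1)$. Then $p$ lies between $(\ell_N+1)/2$ and $4c^2(\ell_N+1)$, so (A.1) gives $M_j-M_r\le O_p(\sqrt{\log c})\sqrt t$. On the other hand,

$$c(\sqrt j-\sqrt r)\ge\frac{c\,t}{2\sqrt{r+t}}\ge\frac{c\sqrt t}{2\sqrt{1+1/\eta}} .$$

Suppose next that $t>c^2(\ell+1)$. Then $p\le(1+c^{-2})t$, so (A.3) gives $M_j-M_r\le(a_k+O_p(1))\sqrt t$. On the other hand,

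$$c(\sqrt j-\sqrt r)\ge c\sqrt t-c\sqrt r\ge(c-1)\sqrt t .$$

By (2.2), with probability tending to one, $M_j-c\sqrt j<M_r-c\sqrt r$ for all these $j$. Since $\eta$ was arbitrary,

$$(\hat k_0-r)^+=o_p(\ell+1). \tag{A.13}$$

*Step 3: proof of Theorem 3.* Take $i=\hat k_0$, with $s$ and $\omega$ as in Section A.2.

On $\{i>r\}$ we have $\omega=0$ and $s=\ell+1+i-r$. By (A.13), this equals $(1+o_p(1))(\ell+1)$.

On $\{i\le r\}$ we have $s\le\ell+1$. Put $\pi=c(\sqrt r-\sqrt i)$. Comparing the criterion in (2.3) at $i$ and at $r$, and using (A.10), we get

$$\omega\le\pi+Q_s-Q_{\ell+1}. \tag{A.14}$$

In both cases, therefore, (A.11) gives

$$0\le\omega\le c\sqrt r+O_p(\sqrt{\ell+1}).$$

This is $o_p(k/\log^2k)$, so Lemma 6 applies and $\tilde\gamma$ is consistent.

In (A.8) we have $S_s=O_p(\sqrt{\ell+1})$, and $ux^2$ is bounded. This gives the first bound for $\tilde m$. If $\delta=0$, then $u\to_p0$ and $ux^2\to_p0$, which gives (2.6).

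If $\ell_N=O(k/\log^3k)$, then

$$(\omega+1)x/k=O_p\big(c\sqrt{\ell_N+1}\,\log k/k\big)=o_p(k^{-1/2}).$$

The first expansion in (A.9) then follows from (A.6) as before. This proves Theorem 3.

*Step 4: proof of Theorem 1.* Assume (V), and first let $\ell_N\to\infty$. On $\{i\le r\}$, condition (V) gives $(1+\varepsilon)\pi\le\omega+o_p(\sqrt\ell)$. Combining this with (A.14),

$$0\le\varepsilon\pi\le Q_s-Q_{\ell+1}+o_p(\sqrt\ell). \tag{A.15}$$

By (A.11), (A.14) and (A.15), both $\pi$ and $\omega$ are $O_p(\sqrt\ell)$ on this event. Hence

$$r-i\le2\sqrt r\,\pi/c=o_p(\ell),\qquad \ell+1-s=r-i+\omega=o_p(\ell).$$

We may now apply (A.12) to the index $\min(s,\ell+1)$. Then (A.15) gives $\pi=o_p(\sqrt\ell)$, and (A.14) gives $\omega=o_p(\sqrt\ell)$.

Together with the case $i>r$, this shows that $\hat k_0=r+o_p(\ell)$ and that $\hat k_0$ satisfies the assumptions of Lemma 7. The index $r$ satisfies them trivially, without (V). Part (i) follows.

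If $\ell_N=m_0$, then (V) at $j=0$ gives $c\sqrt r\le m_0+o_p(1)$. So $r=0$ with probability tending to one. By (A.13), also $\hat k_0=0$ with probability tending to one. Lemma 7 gives part (ii). □

*Proof of Proposition 2.* (a) The maximum in (V) is nonnegative and at most $(1+\varepsilon)c_k\sqrt r$, which is $o_p(\sqrt{\ell+1})$.

(b) Take $\varepsilon=1$. If $r-j<\ell/c_k^3$, then

$$2c_k(\sqrt r-\sqrt j)\le2c_k\sqrt{r-j}\le2\sqrt{\ell/c_k}.$$

Otherwise, since $\rho_j\le\ell+1-(r-j)$, all missing ranks in the stated interval exceed $\rho_j$. Then $m-d_j\ge2c_k\sqrt\ell\ge2c_k\sqrt r$.

(c) Put $\varepsilon=\eta/2$ and $m'=\lceil(1+\varepsilon)c_k\sqrt r\rceil$. Then $m'\le m$ with probability tending to one, and $m'/r\to_p0$.

Given $(m,r)$, generate the pattern by attaching independent uniform labels to the $r$ retained and $m$ missing items, and ordering the items by decreasing label. Let $F_1$ be the empirical distribution function of the retained labels. Let $F_2$ be that of the first $m'$ missing labels.

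For $j<r$, the function $F_1$ equals $(r-j)/r$ at the label of $Z_j$. Hence

$$m-d_j\ge m'\,\frac{r-j}r-m'\|F_1-F_2\|_\infty .$$

The first term on the right is at least $(1+\varepsilon)c_k(\sqrt r-\sqrt j)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the second is $O_p(\sqrt{m'}+m'/\sqrt r)=o_p(\sqrt r)$. This proves (V).

The argument uses only the relative order of the retained values and $m'$ of the missing ones. We use this fact in the proof of Theorem 5. □

### A.4. The lower bounds

*Proof of Theorem 4.* Put $y_j=\bar F(Z_{j-1})$ for $1\le j\le n$, and $y_{n+1}=1$. Under $P_0$, the vector $(y_1,\dots,y_n)$ has density $n!$ on the ordered simplex. The variables $E_j=j\log(y_{j+1}/y_j)$ are then independent standard exponentials.

Under $P_{m,r}$, the vector $(y_{r+1},\dots,y_n)$ has density $(N!/\ell!)\,y_{r+1}^\ell$. Given this vector, $y_1,\dots,y_r$ form an ordered uniform sample on $(0,y_{r+1})$. Thus

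$$\frac{dP_{m,r}}{dP_0}=\frac{N!\,r!}{n!\,\ell!}\,y_{r+1}^m=\prod_{j=r+1}^n\Big(1+\frac mj\Big)e^{-mE_j/j}. \tag{A.16}$$

Under $P_0$ the factors are independent with mean one. For $\alpha>1$ and $t\ge0$,

$$\mathbb E\big[(1+t)e^{-tE_j}\big]^\alpha=\frac{(1+t)^\alpha}{1+\alpha t}\le e^{\alpha(\alpha-1)t^2/2}. \tag{A.17}$$

The inequality holds because the logarithm of the middle expression vanishes at $t=0$ and has derivative at most $\alpha(\alpha-1)t$.

Let $K=\lfloor\log k/\log\log k\rfloor$, so that $k^{1/K}\ge\log k$. Fix $w\in(0,1)$. For $0\le i<K$, let $(m^{(i)},r^{(i)})$ be the value of $(m_v,r_v)$ at $v=(i+w)/K$. Put $r^{(K)}=n$.

Factor the $i$th likelihood ratio (A.16) as $\Lambda_i\Lambda_i'$, where $\Lambda_i$ contains the factors with $r^{(i)}<j\le r^{(i+1)}$. The variables $\Lambda_0,\dots,\Lambda_{K-1}$ are independent.

We have $\Lambda'_{K-1}=1$. For $i<K-1$ we have $r^{(i+1)}\ge r^{(i)}(\log k)/2$, so (A.17) with $\alpha=2$ gives

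$$\mathbb E\Lambda_i'^2\le\exp\big\{(m^{(i)})^2/r^{(i+1)}\big\}\le\exp\{4\log\log k/\log k\}\to1 .$$

Hence $\mathbb E|\Lambda_i\Lambda_i'-\Lambda_i|=\mathbb E|\Lambda'_i-1|\to0$, uniformly in $i$ and $w$.

Choose $\alpha\in(1,2]$ with $\alpha(1-\eta)^2<1$. By (A.17),

$$\mathbb E\Lambda_i^\alpha\le\exp\Big\{\frac{\alpha(\alpha-1)(m^{(i)})^2}{2r^{(i)}}\Big\}\le(\log k)^{\alpha(\alpha-1)(1-\eta)^2}.$$

The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum\xi_i|^\alpha\le2\sum\mathbb E|\xi_i|^\alpha$ for independent centred $\xi_i$ and $1\le\alpha\le2$. Since $\mathbb E|\Lambda_i-1|^\alpha\le2\mathbb E\Lambda_i^\alpha$, it yields

$$\mathbb E\Big|\frac1K\sum_{i<K}\Lambda_i-1\Big|^\alpha\le4K^{1-\alpha}(\log k)^{\alpha(\alpha-1)(1-\eta)^2}\to0 .$$

So $K^{-1}\sum_{i<K}P_{m^{(i)},r^{(i)}}$ approaches $P_0$ in total variation, uniformly in $w$. Integrating over $w$ proves the first assertion.

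For the second, note that $m_v\ge m_*:=\lfloor(1-\eta)a_k\rfloor\to\infty$. The event $\{|\check m|>\varepsilon m_*\}$ has vanishing probability under $P_0$, and hence under the mixture. Markov's inequality in $v$ completes the proof. □

*Proof of Theorem 5.* The assumptions imply $m/\sqrt\ell\to\infty$. Put

$$g_N=(m/\sqrt\ell)^{1/2},\qquad \gamma_*=\gamma(1-g_N/\sqrt k).$$

Then $g_N\to\infty$ and $g_N=o(\sqrt k)$. For each fixed $\tau$, eventually $0<\gamma_*<\gamma_\tau$.

Under $\tau$, consider the log-excesses of the top $m_\tau+r$ values over $X_{(m_\tau+r+1)}$. Taken in random order, they are independent exponentials with mean $\gamma_\tau$. They are also independent of the lower spacings.

Accept an excess $y$ with probability $\exp\{-y(1/\gamma_*-1/\gamma_\tau)\}$, independently for each value. The overall acceptance probability is $\gamma_*/\gamma_\tau$, and the accepted excesses are independent exponentials with mean $\gamma_*$. The number of rejections is

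$$O_p(\ell g_N/\sqrt k)=O_p(m/g_N)=o_p(m).$$

Retain $r$ of the accepted values, chosen uniformly, and delete the other $m_\tau$ top values. If fewer than $r$ are accepted, an event of vanishing probability, retain any $r$ of the top values. There are $(1+o_p(1))m$ accepted but deleted values, and they are uniformly interleaved with the retained ones. By the proof of Proposition 2(c), condition (V) holds.

Up to $o(1)$ in total variation, the vector $(V_1,\dots,V_r)$ now has a law that does not depend on $\tau$, and is independent of $(V_{r+1},\dots,V_k)$. The latter variables are independent exponentials with rates $(j+m_\tau)/\gamma_\tau$. Since the loss is bounded, it suffices to consider this product experiment.

Its log-likelihood ratio relative to $\tau=0$ is

$$\sum_{j=r+1}^k\{\log(1+t_j)-t_jE_j\},\qquad t_j=\frac{(j+m_\tau)\gamma}{(j+m)\gamma_\tau}-1,$$

where the $E_j=(j+m)V_j/\gamma$ are independent standard exponentials under $\tau=0$. Put

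$$v_j=\Big(-\frac1{\gamma\sqrt{k-r}},\ \frac{\sqrt\ell}{j+m}\Big)^\top .$$

Then $\max_j|v_j|\to0$ and $\sum_j(t_j-\tau^\top v_j)^2=O(1/\ell+1/k)$. Moreover,

$$\sum_{j=r+1}^kv_jv_j^\top\to\begin{pmatrix}\gamma^{-2}&-\sqrt\delta L/\gamma\\-\sqrt\delta L/\gamma&(1+\delta)^{-1}\end{pmatrix}=\Sigma_\delta^{-1},$$

where $\sqrt\delta L$ is read as $0$ when $\delta=0$. The log-likelihood ratio therefore equals

$$-\tau^\top\sum_jv_j(E_j-1)-\tfrac12\tau^\top\Sigma_\delta^{-1}\tau+o_p(1).$$

By Lindeberg's theorem, the experiment is locally asymptotically normal with information $\Sigma_\delta^{-1}$. The asserted inequality is the local asymptotic minimax theorem for such experiments [13, Theorem 3.11.5].

Finally, raising the data to a positive power multiplies $\tilde\gamma$ by that power and leaves $\tilde m$ unchanged. Theorem 1(i), with $\nu=0$, therefore applies under each sequence $(\gamma_\tau,m_\tau)$. It shows that the bound is attained. □
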